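# Prescribing superadditivity in trade-off capacities of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic capacity region of a quantum channel describes the trade-off between classical communication (C), quantum communication (Q) and entanglement (E). Its supporting planes are indexed by a triangle. The gap between this region and its single-letter version is a continuous nonnegative function on the triangle, and it vanishes at the vertex corresponding to unlimited entanglement assistance. We prove that every function with these properties is uniformly approximated from below by gaps of finite-dimensional channels. Consequently, only the trivial implications hold among the additivity properties of the C, Q, CQ, CE, QE and CQE capacities.

In particular, two implications stated in the literature are false. Additivity of Q does not imply that of QE, and additivity of CQ and CE does not imply that of CQE. Our counterexamples are explicit, and they also provide the channel with additive CQ and superadditive CQE region sought by Zhu, Zhuang, Hsieh and Shor. We prove an analogous approximation theorem for public communication, private communication and secret key, where the gap must instead be constant along one edge.

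## I. Introduction

The capacity of a classical memoryless channel is given by an optimization over one channel use [1]. For quantum channels, the corresponding single-letter expressions are in general only lower bounds. This was shown for the quantum capacity in [2] and for the classical capacity in [3]. The deficit can be arbitrarily large in both cases [4], [5], and the classical capacity of a fixed channel need not be reached at any finite block length [6]. With unlimited entanglement assistance, one letter always suffices [7].

All of these capacities are features of one three-dimensional region, the dynamic capacity region [8], [9]. One can therefore ask whether additivity in one part of the region forces additivity in another. Zhu, Zhuang and Shor [10] found a channel with additive classical capacity and superadditive CE trade-off. Zhu, Zhuang, Hsieh and Shor [11] gave several further separations, but left open the construction of a channel with additive CQ and superadditive CQE region. They also listed two exceptions in which additivity was thought to propagate:

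1. from Q to QE, attributed to [12];
2. from CQ and CE together to CQE, attributed to [13] and also stated in [14].

We replace this list by a single theorem, which determines the uniform closure of the set of all gap functions. Superadditivity can be confined to an arbitrarily small neighborhood of any direction other than that of unlimited assistance. It can be made arbitrarily large in that direction while the channel stays exactly additive outside the neighborhood. Both exceptions above therefore fail. The additivity of the CQE region for Hadamard channels is unaffected, since it has a direct proof [9].

We take from [10], [11] the idea of hiding a superadditive channel behind an additive one, using a switch and a unital extension. Our sources of superadditivity are the rocket channel of Smith and Smolin [4] and the entropy gap of Wang [5]. Two further ingredients give control over the whole region. A density theorem shows that differences of simple additive channels can approximate any continuous function of the direction. An erasure argument carries a minimum output entropy violation to directions arbitrarily close to unlimited assistance.

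Section II fixes notation and Section III states the results. Section IV develops the masking technique, and Section V applies it. The appendices contain the entropy calculations and the private version of the theorem.

## II. Preliminaries

All systems are finite-dimensional and logarithms are to base two. We write $S$ for the von Neumann entropy, $H$ for the Shannon entropy and $h$ for the binary entropy. Further, $I(A\rangle B)=S(B)-S(AB)$, $(x)_+=\max\{x,0\}$, and $\pi$ is a maximally mixed state. A channel has input $A'$, output $B$ and environment $\mathsf E$. Its Holevo information is $\chi$ and its minimum output entropy is $S_{\min}$.

**Theorem 1 (CQE trade-off [8], [9]).** Let $\mathcal C^{(1)}(\mathcal N)$ be the set of $(C,Q,E)\in\mathbb R^3$ such that
$$
\begin{aligned}
C+2Q&\le I(AX;B)_\sigma,\\
Q+E&\le I(A\rangle BX)_\sigma,\\
C+Q+E&\le I(X;B)_\sigma+I(A\rangle BX)_\sigma
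\end{aligned}\tag{1}
$$
for some $\sigma=\sum_xp(x)|x\rangle\langle x|_X\otimes\sigma^x_{AB}$, where $\sigma^x=(\mathrm{id}\otimes\mathcal N)(\phi^x_{AA'})$ and each $\phi^x$ is pure. The dynamic capacity region is
$$\mathcal C(\mathcal N)=\overline{\bigcup_{n\ge1}\tfrac1n\,\mathcal C^{(1)}(\mathcal N^{\otimes n})}.$$

Negative rates denote consumption. The C and Q capacities are the sections of this region along the corresponding nonnegative axes. The double trade-offs are the following sections:

- CQ: $E=0$ and $C,Q\ge0$;
- CE: $Q=0$ and $C\ge0\ge E$;
- QE: $C=0$ and $Q\ge0\ge E$.

The whole region is called CQE. As in [11], a capacity is *additive* if $\mathcal C^{(1)}(\mathcal N)$ and $\mathcal C(\mathcal N)$ have the same section, and *superadditive* otherwise.

Let $\mathbb T=\{(s,t):0\le t\le s\le1\}$. Adding the inequalities (1) with weights $t$, $1-s$ and $s-t$ gives
$$sC+(1+t)Q+(1-t)E\le F_{s,t}(\mathcal N),\tag{2}$$
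where
$$F_{s,t}(\mathcal N)=\max_\sigma\big[I(A\rangle BX)+sI(X;B)+tS(A|X)\big].\tag{3}$$
This is the dynamic capacity formula of [9] in a different normalization. We usually omit the subscripts and regard $F(\mathcal N)$ as a function on $\mathbb T$. Product ensembles and Fekete's lemma give
$$F^\infty(\mathcal N):=\lim_n\tfrac1nF(\mathcal N^{\otimes n})=\sup_n\tfrac1nF(\mathcal N^{\otimes n}).$$
The *gap function* of $\mathcal N$ is $\Gamma_{\mathcal N}=F^\infty(\mathcal N)-F(\mathcal N)$. The next lemma, proved in Appendix A, translates between gap functions and regions.

**Lemma 2.** The function $\Gamma_{\mathcal N}$ is continuous and nonnegative, and $\Gamma_{\mathcal N}(1,1)=0$. Each capacity below is additive if and only if $\Gamma_{\mathcal N}$ vanishes on the set listed under it.

| Q | C | CQ | QE | CE | CQE |
|---|---|---|---|---|---|
| $(0,0)$ | $(1,0)$ | edge $t=0$ | edge $t=s$ | edge $s=1$ | $\mathbb T$ |

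If $\Gamma_{\mathcal N}$ vanishes on the boundary of $\mathbb T$, the two regions agree on all three coordinate planes, with no restriction on signs. If $\Gamma_{\mathcal N}\not\equiv0$, they differ within the octant $C,Q\ge0\ge E$.

We now describe the channels used later. The *flagged mixture* of channels $\Psi_j$ with common input and output, taken with probabilities $p_j$, is $\sum_jp_j|j\rangle\langle j|\otimes\Psi_j$.

**Definition 3.** Let $\mathcal I$ be the noiseless qubit channel and $\Delta$ the completely dephasing qubit channel. Their flagged mixture, with probability $p$ for $\Delta$, is denoted $\mathcal W_p$.

**Definition 4.** Let $d=2^\ell$ with $\ell\ge1$. The *erasure channel* $\mathcal E$ is the uniform flagged mixture of the identity on $\mathbb C^d$ and the channel that replaces its input by $\pi$.

The *rocket channel* $\mathcal R$ [4] has a data input and a control input, each of dimension $d$. It applies independent uniformly random $\ell$-qubit Clifford unitaries $U,V$ to them, followed by
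$$P=\sum_{j,k\in\mathbb Z_d}\omega^{jk}|j,k\rangle\langle j,k|,$$
where $\omega$ is a primitive $d$th root of unity. It discards the control and outputs the data with the flag $(U,V)$.

**Definition 5.** The *unital extension* $\widehat\Psi$ of $\Psi$ [15] has an additional input of dimension $|B|^2$. It measures this input, applies $\Psi$ to the original input, and conjugates the output by the Heisenberg–Weyl operator selected by the outcome.

We will also use the following result.

**Theorem 6 (Wang [5]).** For every $b>0$ there is a channel $\Phi$, with output $B$, such that
$$S_{\min}(\Phi)\ge\log|B|-1,\qquad S_{\min}(\Phi\otimes\Phi)\le2\log|B|-b.$$

This is Corollary 1.3 of [5], expressed through Eq. (2.13) there for the channel before its unital extension. Our explicit examples do not depend on it.

## III. Summary of Results

### A. Gap functions

**Theorem 7.** Let $\gamma:\mathbb T\to[0,\infty)$ be continuous with $\gamma(1,1)=0$, and let $\varepsilon>0$. There is a finite-dimensional channel $\mathcal N$ such that
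$$(\gamma-\varepsilon)_+\le\Gamma_{\mathcal N}\le\gamma\quad\text{on }\mathbb T.\tag{4}$$
Moreover, $\mathcal N$ can be chosen so that at every $(s,t)\ne(0,0)$ with $\Gamma_{\mathcal N}(s,t)>0$,
$$\tfrac1nF_{s,t}(\mathcal N^{\otimes n})<F^\infty_{s,t}(\mathcal N)\quad\text{for all }n\ge1.\tag{5}$$

Together with Lemma 2, this identifies the uniform closure of the set of gap functions. It consists of all continuous nonnegative functions that vanish at $(1,1)$. The upper bound in (4) has no error term, so $\mathcal N$ is exactly additive wherever $\gamma$ vanishes.

### B. Double and triple resources

An arrow means that additivity of the capacity on its left implies additivity of those on its right. Inclusion of sections gives
$$\mathrm{CQ}\to\mathrm C,\mathrm Q;\qquad \mathrm{CE}\to\mathrm C;\qquad \mathrm{QE}\to\mathrm Q;\qquad \mathrm{CQE}\to\text{all}.\tag{6}$$

**Corollary 8.** A subset of $\{\mathrm C,\mathrm Q,\mathrm{CQ},\mathrm{CE},\mathrm{QE},\mathrm{CQE}\}$ is the set of additive capacities of some channel if and only if it is closed under (6). There are fourteen such subsets.

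*Proof.* Necessity is clear. Given a closed subset, let $Z$ be the union of $\{(1,1)\}$ and the sets assigned to its members by Lemma 2. Put $\gamma=\operatorname{dist}(\cdot,Z)$. The set assigned to any other capacity has a point outside $Z$: the vertex itself, the midpoint of the edge, or an interior point of $\mathbb T$. Apply Theorem 7 with $\varepsilon$ smaller than the values of $\gamma$ at these finitely many points.

One closed subset contains CQE. Of the others, eight contain both C and Q, four contain exactly one of them, and one contains neither. ∎

Two of these patterns are realized by channels that we write down in full.

**Theorem 9.** The channels of Sections V-A and V-B have the following properties, respectively.

1. CQ, CE and QE are additive, but $\Gamma_{\mathcal N}(1/4,1/8)>2$. Hence CQE is superadditive.
2. CQ and CE, and therefore C and Q, are additive, but $\Gamma_{\mathcal N}(1/8,1/8)>2$. Hence QE is superadditive.

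**Table I.** Comparison with [11].

| Additive | Superadditive | Status in [11] | Status here |
|---|---|---|---|
| C, Q | QE | stated to be impossible | explicit (Sec. V-B) |
| CQ | CQE | no construction | explicit (Sec. V-A) |
| CQ, QE | CE | no construction | exists (Corollary 8) |
| CQ, CE, QE | CQE | stated to be impossible | explicit (Sec. V-A) |

### C. Private resources

Ref. [11] also asks about other triple trade-offs. For public communication $R$, private communication $P$ and secret key $K$, the capacity region is the regularization of the region defined by
$$
\begin{aligned}
R+P&\le I(XY;B),\\
P+K&\le I(Y;B|X)-I(Y;\mathsf E|X),\\
R+P+K&\le I(XY;B)-I(Y;\mathsf E|X),
\end{aligned}
$$
where $X,Y$ are classical and label possibly mixed inputs [16]. The same weights as before give the support function
$$F^{\rm p}_{s,t}(\mathcal N)=\sup\big[sI(X;B)+I(Y;B|X)-(1-t)I(Y;\mathsf E|X)\big].$$
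Let $\Gamma^{\rm p}_{\mathcal N}$ be its regularization minus its one-use value.

**Theorem 10.** Every $\Gamma^{\rm p}_{\mathcal N}$ is continuous, nonnegative and constant on the edge $s=1$. Conversely, for every $\gamma$ with these three properties and every $\varepsilon>0$, some finite-dimensional channel satisfies $(\gamma-\varepsilon)_+\le\Gamma^{\rm p}_{\mathcal N}\le\gamma$ on $\mathbb T$.

## IV. Framework

It is convenient to work with a functional that involves no ensemble. For a state $\sigma_{AB}$, define
$$
\begin{aligned}
G(\sigma)&=s\log|B|+(1-s)S(B)+tS(A)-S(AB)\\
&=s\big(\log|B|-S(B)\big)+I(A;B)-(1-t)S(A)\\
&=s\log|B|-(1-s)S(A|B)-tS(B|A)-(s-t)S(AB).
\end{aligned}\tag{7}
$$
The last line shows that $G$ is convex in $\sigma$ for $(s,t)\in\mathbb T$. It is also additive on product states, invariant under local unitaries, and unchanged when a maximally mixed system is appended to $B$. Set
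$$f(\Psi)=\max_{\rho_{AA'}}G\big((\mathrm{id}\otimes\Psi)(\rho)\big),\qquad f^\infty(\Psi)=\sup_n\tfrac1nf(\Psi^{\otimes n}),\qquad g_\Psi=f^\infty(\Psi)-f(\Psi).$$

By convexity, pure inputs with $|A|=|A'|$ suffice. For such inputs, $G$ is affine in $(s,t)$ with slopes bounded by $\log|B|$ and $\log|A'|$. Hence $f$ and $f^\infty$ are Lipschitz on $\mathbb T$. The second line of (7) gives $0\le f(\Psi)\le2\log|B|$.

If $\sigma$ is the output of a flagged mixture with $J$ flag values, and $\sigma_j$ are the outputs of its components, then
$$G(\sigma)=s\big(\log J-H(p)\big)+\sum_jp_jG(\sigma_j).\tag{8}$$

**Definition 11.** The *switch* $\Psi^0\vee\Psi^1$ has input $A'_0\oplus A'_1$ and output $B_0B_1$. It measures which summand $m$ contains the input, applies $\Psi^m$, and prepares $\pi$ on $B_{1-m}$.

A channel $\mathcal H$ is *strongly additive* if $f(\mathcal H\otimes\Theta)=f(\mathcal H)+f(\Theta)$ on $\mathbb T$ for every channel $\Theta$.

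The constructions rest on the next two lemmas.

**Lemma 12 (masking).** Let $\mathcal H^0,\mathcal H^1$ be strongly additive and put $D=f(\mathcal H^0)-f(\mathcal H^1)$. For any channel $\mathcal M$, the unital extension $\mathcal N$ of $\mathcal H^0\vee(\mathcal H^1\otimes\mathcal M)$ satisfies
$$\Gamma_{\mathcal N}=\min\big\{g_{\mathcal M},\ (f^\infty(\mathcal M)-D)_+\big\}.\tag{9}$$

**Lemma 13 (density).** The functions $f(\mathcal H^0)-f(\mathcal H^1)$, with $\mathcal H^0,\mathcal H^1$ strongly additive, are uniformly dense in the continuous real functions on $\mathbb T$.

We prepare their proofs with two auxiliary statements. The first is a version of the switch lemma of [11].

**Lemma 14.** For all channels and all $n\ge1$,
$$f\big((\Psi^0\vee\Psi^1)\otimes\Theta\big)=\max_mf(\Psi^m\otimes\Theta),\qquad F(\widehat\Psi^{\otimes n})=f(\Psi^{\otimes n}).$$
In particular, $\Gamma_{\widehat\Psi}=g_\Psi$.

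*Proof.* Every output of $(\Psi^0\vee\Psi^1)\otimes\Theta$, taken with the reference, is a convex combination of outputs of the channels $\Psi^m\otimes\Theta$ padded with $\pi$. Convexity of $G$ gives the upper bound in the first identity. An input supported in one summand attains it.

For the second identity, the expression maximized in (3) equals
$$sS(B)_\sigma+\sum_xp(x)\big[G(\sigma^x)-s\log|B|\big].\tag{10}$$
For $\widehat\Psi^{\otimes n}$, each $\sigma^x$ is a mixture of Weyl conjugates of outputs of $\Psi^{\otimes n}$. Thus (10) is at most $f(\Psi^{\otimes n})$. For equality, fix an optimal input of $\Psi^{\otimes n}$ and let $X$ be a uniformly random string of Weyl labels. Then $\sigma_B$ is maximally mixed. ∎

Strong additivity is therefore preserved by switches as well as by tensor products. From now on write $u=1-s+t\in[0,1]$.

**Lemma 15.** The channels $\Delta$, $\mathcal I$ and $\mathcal W_p$ are strongly additive, with
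$$f(\Delta)=s,\qquad f(\mathcal I)=1+t,\qquad f(\mathcal W_p)=s\big(2-h(p)\big)+(u-p)_+.$$
For every $c\ge0$ there is also a strongly additive channel with $f=cs$.

The proof is in Appendix B.

*Proof of Lemma 12.* Let $\Psi=\mathcal H^0\vee(\mathcal H^1\otimes\mathcal M)$. Applying Lemma 14 to each factor and using strong additivity gives
$$f(\Psi^{\otimes n})=\max_{0\le k\le n}\big[(n-k)f(\mathcal H^0)+kf(\mathcal H^1)+f(\mathcal M^{\otimes k})\big].$$
Since $f(\mathcal M^{\otimes k})\le kf^\infty(\mathcal M)$, and the choices $k=0$ and $k=n$ are available,
$$f(\Psi)=f(\mathcal H^1)+\max\{D,f(\mathcal M)\},\qquad f^\infty(\Psi)=f(\mathcal H^1)+\max\{D,f^\infty(\mathcal M)\}.$$
Their difference is (9). ∎

*Proof of Lemma 13.* Let $\mathcal D$ be the set of these differences. Tensor products make it an additive group. It is closed under maxima because
$$\max\{f(\mathcal H^0)-f(\mathcal H^1),\,f(\mathcal H^2)-f(\mathcal H^3)\}=f\big((\mathcal H^0\otimes\mathcal H^3)\vee(\mathcal H^2\otimes\mathcal H^1)\big)-f(\mathcal H^1\otimes\mathcal H^3).$$
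It is therefore closed under minima too. By Lemma 15 it contains $cs$ for every real $c$, and $(u-p)_+$ for every $p\in[0,1]$.

We use Stone's lattice theorem [17]. Suppose a family of continuous real functions on a compact space is closed under maxima and minima. Then its uniform closure contains every continuous function that can be matched, at each pair of points, by a member of the family.

It remains to realize arbitrary values at two distinct points with coordinates $(s,u)$ and $(s',u')$. The attainable pairs of values form a group, so a segment from the origin generates the whole line through it.

1. Suppose $u<u'$. Taking $p\in[u,u']$ gives $(0,c)$ for all small $c\ge0$, hence for all real $c$. Since $s+u\ge1$, one of $s,u$ is positive, so every value at the first point is also attainable. Thus all pairs are attainable.
2. Suppose $u=u'$, so that $s\ne s'$. Then $u>0$, because $u$ vanishes only at $(s,t)=(1,0)$. Taking $p\in[0,u]$ generates all multiples of $(1,1)$. Together with the multiples of $(s,s')$, these give $\mathbb R^2$. ∎

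## V. Construction of the Superadditivity Phenomena

In Sections V-A to V-C, $\mathcal N$ is the channel of Lemma 12. We first state what is required of $\mathcal M$ and $D$, and then choose the channels. The following estimate is proved in Appendix C.

**Lemma 16.** Let $\mathcal M_\ell=\mathcal R\vee\mathcal E$, with $d=2^\ell$. Then $f^\infty(\mathcal M_\ell)\le2\ell$ on $\mathbb T$, and
$$g_{\mathcal M_\ell}\ge\ell/16-\log3\qquad\text{whenever }s\le1/4\text{ and }t\le1/8.$$

### A. Additive CQ, CE and QE, Superadditive CQE

We require two properties.

- (A1) $D\ge f^\infty(\mathcal M)$ on the boundary of $\mathbb T$.
- (A2) $D=0$ and $g_{\mathcal M}>2$ at $(1/4,1/8)$.

By (9), property (A1) makes $\Gamma_{\mathcal N}$ vanish on the boundary. Since $f^\infty(\mathcal M)\ge g_{\mathcal M}$, property (A2) gives $\Gamma_{\mathcal N}(1/4,1/8)>2$. Lemma 2 then yields part 1 of Theorem 9.

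*Explicit construction.* Take $\mathcal M=\mathcal M_{64}$. By Lemma 16, $f^\infty(\mathcal M)\le128$ everywhere, and $g_{\mathcal M}\ge4-\log3>2$ at $(1/4,1/8)$. Write
$$[a,b,c]=\big(\Delta^{\otimes a}\otimes\mathcal I^{\otimes b}\otimes\mathcal W_{1/2}^{\otimes c}\big)^{\otimes256},$$
and set
$$\mathcal H^1=[4,3,9],\qquad\mathcal H^0=[4,8,0]\vee[0,0,16]\vee[8,1,11].$$
With $w=f(\mathcal W_{1/2})=\max\{s,t+\frac12\}$, Lemmas 14 and 15 give
$$D=256\max\{5(1+t)-9w,\ \ 7w-3(1+t)-4s,\ \ 4s-2(1+t)+2w\}.\tag{11}$$
If $s\ge t+\frac12$, the third entry is at least $4s-1\ge1$, so $D\ge256$. If $s\le t+\frac12$, then
$$D=256\max\{\tfrac12-4t,\ \ \tfrac12-4(s-t),\ \ 4s-1\}.\tag{12}$$
These three entries are at least $\frac12$ on the edges $t=0$, $t=s$ and $s=1$, respectively. This proves (A1). All three vanish at $(1/4,1/8)$, which proves (A2).

### B. Additive CQ and CE, Superadditive QE

Now we need $D\ge f^\infty(\mathcal M)$ only on the edges $t=0$ and $s=1$, while $D=0$ and $g_{\mathcal M}>2$ at $(1/8,1/8)$.

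*Explicit construction.* Keep $\mathcal M$ and $\mathcal H^1$, and take $\mathcal H^0=[4,8,0]\vee[8,1,11]$. This deletes the middle entry from (11) and (12). We still have $D\ge128$ on the two required edges. At $(1/8,1/8)$ we have $D=256\max\{0,-\frac12\}=0$, and Lemma 16 applies there. This proves part 2 of Theorem 9.

### C. A Prescribed Gap

Fix $\gamma$ and $\varepsilon$ as in Theorem 7. We require the following on all of $\mathbb T$.

- (C1) $g_{\mathcal M}\ge(\gamma-\varepsilon)_+$.
- (C2) $\gamma-\varepsilon\le f^\infty(\mathcal M)-D\le\gamma$.

By (9), these imply (4). For any $\mathcal M$, Lemma 13 provides (C2): approximate the continuous function $f^\infty(\mathcal M)-\gamma+\varepsilon/2$ to within $\varepsilon/2$.

Since $\gamma(1,1)=0$, there is a $\delta\in(0,1)$ such that $\gamma\le\varepsilon$ whenever $t>1-\delta$. Property (C1) therefore follows from the next lemma with $L=\max\gamma$.

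**Lemma 17.** For every $L\ge0$ and $\delta\in(0,1)$ there is a channel $\mathcal M$ with $g_{\mathcal M}\ge L$ on $\mathbb T\cap\{t\le1-\delta\}$.

*Proof.* For $s\le1/8$, Lemma 16 shows that $\mathcal M'=\mathcal M_\ell$ has $g_{\mathcal M'}\ge L+1$ once $\ell$ is large.

For $s\ge1/8$, take $\Phi$ from Theorem 6 and put $p=\delta/2$. Let $\mathcal M''$ be the flagged mixture that applies $\Phi$ with probability $p$ and outputs $\pi$ otherwise. Write $c=s(1-h(p))$ for the flag term in (8). Every output of $\Phi$ satisfies $\log|B|-S(B)\le1$ and $I(A;B)\le2S(A)$. By (7) and (8), every output of $\mathcal M''$ thus has
$$G\le c+sp+\big(2p-(1-t)\big)S(A)\le c+sp\qquad(t\le1-\delta).$$

For two uses, take $A$ trivial and send an input that minimizes the output entropy of $\Phi\otimes\Phi$. All four flag values contribute nonnegatively to the sum in (8). The one in which $\Phi$ acts twice contributes at least $p^2sb$. Hence $f(\mathcal M''\otimes\mathcal M'')\ge2c+p^2sb$, and
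$$g_{\mathcal M''}\ge sp\,(pb/2-1)\qquad(t\le1-\delta).$$
For large $b$, this is at least $L+1$ whenever $s\ge1/8$.

Finally, Lemma 13 supplies strongly additive $\mathcal H',\mathcal H''$ with
$$|f(\mathcal M'\otimes\mathcal H')-f(\mathcal M''\otimes\mathcal H'')|\le1\quad\text{on }\mathbb T.$$
Let $\mathcal M=(\mathcal M'\otimes\mathcal H')\vee(\mathcal M''\otimes\mathcal H'')$. By Lemma 14, $f(\mathcal M)$ exceeds the value of either branch by at most one, while $f^\infty(\mathcal M)$ is at least that of either branch. Therefore $g_{\mathcal M}\ge\max\{g_{\mathcal M'},g_{\mathcal M''}\}-1$. ∎

### D. Superadditivity Beyond Every Block Length

It remains to arrange (5). We adapt the argument given by Das [6, Theorem 3] for the Holevo information, which uses the direct-sum formula of Fukuda and Wolf [18].

Section V-C, applied with $\varepsilon/2$, gives a channel $\Psi$ with $(\gamma-\varepsilon/2)_+\le g_\Psi\le\gamma$. Choose an integer $r\ge1$ with $\log(1+2^{-r})\le\varepsilon/2$, and let $\mathcal N_0$ be the unital extension of $\Psi\otimes\Delta^{\otimes r}$. Then $\Gamma_{\mathcal N_0}=g_\Psi$ and $F(\mathcal N_0)\ge rs$.

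Let $\mathcal N=\mathcal N_0\oplus\mathrm{id}_{\mathbb C}$. This channel measures which input summand is occupied and sends the two summands to orthogonal outputs. Write $F_k=F(\mathcal N_0^{\otimes k})$, with $F_0=0$.

The channel $\mathcal N^{\otimes n}$ is a direct sum, over $T\subseteq\{1,\dots,n\}$, of the channels $\mathcal N_0^{\otimes|T|}$. Given an ensemble, measure $T$ on each input and add the outcome to $X$. This leaves $\sigma_B$ unchanged and, by convexity, does not decrease (10). For the refined ensemble $S(B)=H(T)+S(B|T)$, and the ensembles in different summands can be optimized separately. Hence
$$F(\mathcal N^{\otimes n})=\max_q\Big[sH(q)+\sum_Tq(T)F_{|T|}\Big].$$
At $(0,0)$ this equals $F_n$, so the gap is unchanged there. For $s>0$ it gives
$$F(\mathcal N^{\otimes n})=s\log\sum_{k=0}^n\binom nk2^{F_k/s}.\tag{13}$$

Fix a point with $s>0$, and put $a=F^\infty(\mathcal N_0)$ and $\Lambda(x)=s\log(1+2^{x/s})$. For each $\eta>0$ there is a constant $c_\eta$ such that $k(a-\eta)-c_\eta\le F_k\le ka$ for all $k$. Thus (13) yields
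$$F(\mathcal N)=\Lambda(F_1),\qquad F^\infty(\mathcal N)=\Lambda(a).$$
The function $\Lambda(x)-x$ is positive and decreasing, and is at most $\varepsilon/2$ for $x\ge rs$. Therefore $g_\Psi-\varepsilon/2\le\Gamma_{\mathcal N}\le g_\Psi$, and (4) holds.

If $\Gamma_{\mathcal N}>0$, then $F_1<a$. The term $k=1$ in (13) then forces $F(\mathcal N^{\otimes n})<n\Lambda(a)$ for every $n$. This completes the proof of Theorem 7. ∎

## VI. Conclusion

Up to uniform approximation, the gap between the dynamic capacity region and its single-letter version is restricted only by continuity, nonnegativity and additivity of the entanglement-assisted capacity. Even a channel that is additive in every two-resource trade-off can be superadditive in the three-resource one. The private region behaves in the same way, except that a whole edge of the triangle is tied to the classical capacity.

We have not determined which functions are exactly gap functions, and our proof of (5) does not cover the quantum-capacity vertex. Theorems 7 and 10 are existence statements without dimension bounds, and the explicit channels of Theorem 9 are very large. Small examples would be of interest.

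## Appendix A: Proof of Lemma 2

For an ensemble, abbreviate $i=I(A\rangle BX)$, $c=I(X;B)$ and $e=S(A|X)$. Then
$$|i|\le e\le\log|A'|,\qquad0\le c\le\log|B|,\qquad I(AX;B)=i+c+e.$$
The functions $F(\mathcal N^{\otimes n})/n$ are therefore uniformly Lipschitz, and $\Gamma_{\mathcal N}$ is continuous. It is nonnegative by definition. The value $F_{1,1}=\max I(AX;B)$ is the entanglement-assisted capacity, which is additive [7], [9].

We also have $F_{1,0}=\chi$. Indeed, $i+c=S(B)-S(\mathsf E|X)$ does not decrease when the inputs are decomposed into pure states, and it then equals the Holevo quantity. Taking $A$ trivial gives $F_{s,t}\ge s\chi$.

*The regions.* In the coordinates $(C+2Q,\,Q+E,\,C+Q+E)$, the set $\mathcal C^{(1)}$ is a union of translates of the negative orthant. It is closed, since Carathéodory's theorem bounds the necessary size of $X$. It is convex, since mixing ensembles and recording the choice in $X$ averages $i$ and $e$, while $c$ is at least its average. Hence $\mathcal C^{(1)}$ is exactly the set defined by the inequalities (2). The region $\mathcal C$ is closed, and convex by time sharing, so it is defined by (2) with $F^\infty$.

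*An edge determines its section.* The function $F$ is nondecreasing in $s$ and $t$, and satisfies
$$F_{s,t}\ge(1+t)F_{s/(1+t),\,0},\qquad F_{s,t}\ge sF_{1,t'}\quad\text{for }s>0,\ t'=\frac{(s+t-1)_+}{s}.\tag{14}$$
The first inequality follows from $e\ge i$. The second follows from $(1-s)(i+e)\ge0$ if $s+t\ge1$, and from $F_{s,t}\ge s\chi$ otherwise. All these properties pass to $F^\infty$. They show that the inequalities (2) on one edge imply all the others in each of the following cases.

- On $E=0$, the edge $t=0$ suffices, by the first inequality in (14).
- On $C=0$, the edge $t=s$ suffices, by monotonicity in $s$.
- On $Q=0$, $E\le0$, the edge $s=1$ suffices. For $s>0$, use $sC+(1-t)E\le s\big(C+(1-t')E\big)$ and the second inequality in (14). For $s=0$, use $E\le0\le F_{0,0}$.
- On $Q=0$, $E\ge0$, the edge $t=0$ suffices, since $sC+(1-t)E\le sC+E$.

This also proves the assertion about coordinate planes. The sections along the nonnegative C and Q axes are $[0,F_{1,0}]$ and $[0,F_{0,0}]$, and likewise for $F^\infty$.

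*A section determines its edge.* For each ensemble, the following points lie in the indicated section of $\mathcal C^{(1)}$. On the corresponding edge, they give the left side of (2) a value of at least $i+sc+te$.

- CQ: $(c,i,0)$ if $i\ge0$, and $(\chi,0,0)$ otherwise.
- QE: $\big(0,\frac{i+c+e}2,\frac{i-c-e}2\big)$.
- CE: $(i+c+e,\,0,\,-e)$.

On each edge, $F$ is therefore the support function of the section. Applying this to all tensor powers gives the same statement for $F^\infty$.

Finally, the point $\big(c,\frac{i+e}2,\frac{i-e}2\big)$ saturates (1) and lies in the stated octant. If $\Gamma_{\mathcal N}(s,t)>0$, this point for a suitable $n$-use ensemble, divided by $n$, belongs to $\mathcal C$ and violates (2). ∎

## Appendix B: Proof of Lemma 15

A channel with one-dimensional input and fixed output $\tau$ is strongly additive, with $f=s(\log|B|-S(\tau))$. This gives every $cs$ with $c\ge0$.

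For the other channels we follow the Hadamard argument of [9], [14]. Take a pure input on $AA'_0A'_1$, where $A'_0$ is the qubit and $A'_1$ is the input of $\Theta$. Let $Z$ be the outcome of measuring $A'_0$ in the dephasing basis. Given $Z$, the state on $AA'_1$ is pure. Since dephasing does not decrease entropy, both $\mathcal I\otimes\Theta$ and $\Delta\otimes\Theta$ satisfy
$$S(B_0B_1)\le H(Z)+S(B_1|Z),\qquad S(A)=S(A'_0A'_1)\le H(Z)+S(A|Z).$$
For $\mathcal I\otimes\Theta$,
$$S(AB_0B_1)=S(\mathsf E_1)\ge S(\mathsf E_1|Z)=S(AB_1|Z).$$
For $\Delta\otimes\Theta$, we have $S(AB_0B_1)=H(Z)+S(AB_1|Z)$. Substituting in (7) gives, respectively,
$$G\le s+uH(Z)+f(\Theta),\qquad G\le s+(u-1)H(Z)+f(\Theta).$$
Both bounds are attained together by the product of an optimal input for $\Theta$ with $|0\rangle$, where $H(Z)=0$. They are also attained together by its product with a Bell state, where $H(Z)=1$. The formulas follow, using (8) for $\mathcal W_p$. ∎

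## Appendix C: Proof of Lemma 16

The purity estimate and the two-use input below are due to Smith and Smolin [4]. We include the calculations for our finite set of flags.

*One use of $\mathcal R$.* On two copies of the input, let $\mathbb F_1$ swap the data systems and $\mathbb F_2$ swap the controls. The operator $O=(P^\dagger)^{\otimes2}\mathbb F_1P^{\otimes2}$ acts as
$$O|j,j';k,k'\rangle=\omega^{(j-j')(k-k')}|j',j;k,k'\rangle.$$
Consequently,
$$\operatorname{Tr}O=\operatorname{Tr}O\mathbb F_1=\operatorname{Tr}O\mathbb F_1\mathbb F_2=d^3,\qquad\operatorname{Tr}O\mathbb F_2=d^2.$$
The Clifford group is a unitary 2-design [19]. Averaging $O$ over $U,V$ thus gives a scalar on each joint eigenspace of $\mathbb F_1,\mathbb F_2$.

Two copies of a pure input are supported on the eigenspaces $(+,+)$ and $(-,-)$. The scalars there are $(3d+1)/(d+1)^2$ and $1/(d-1)$, both at most $3/d$. The average purity of the data output is therefore at most $3/d$. Using $S(\rho)\ge-\log\operatorname{Tr}\rho^2$ and Jensen's inequality, and including the uniform flag in $B$, we obtain
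$$S_{\min}(\mathcal R)\ge\log|B|-\log3.\tag{15}$$
Complementary channels have the same minimum output entropy. For a pure input on $AA'$ we thus have $S(AB)=S(\mathsf E)\ge S_{\min}(\mathcal R)$, and so
$$f(\mathcal R)\le\log3+2t\ell.$$

*One use of $\mathcal E$.* For a pure input, (8) gives $G=\frac s2(\ell-S(A))+tS(A)$. Hence $f(\mathcal E)\le\ell\max\{s/2,t\}$.

*Two uses.* Maximally entangle the data with $A$, and the control with the input of $\mathcal E$. The unitaries $U,V$ can be moved to the other halves of these pairs, where they do not affect the entropies in (7). The action of $P$ on data and control then equals its action on the data and the partner of the control.

If the partner arrives, $S(B)=2\ell$ and $S(A)=S(AB)=\ell$ for fixed flags, so $G=(1+t)\ell$. If it is erased, the data is completely dephased and $G=t\ell$. Thus $f(\mathcal R\otimes\mathcal E)\ge(\frac12+t)\ell$. By Lemma 14,
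$$g_{\mathcal M_\ell}\ge\big(\tfrac14+\tfrac t2\big)\ell-\max\{\log3+2t\ell,\ s\ell/2\}.$$
This is at least $\ell/16-\log3$ in the stated range.

*Many uses.* Each $\mathcal R^{\otimes k}\otimes\mathcal E^{\otimes(n-k)}$ is a uniform flagged mixture of channels with output dimension $d^n$. By (8), its value of $f$ is at most $2n\ell$. Lemma 14 gives $f^\infty(\mathcal M_\ell)\le2\ell$. ∎

## Appendix D: Proof of Theorem 10

The slopes $I(X;B)$ and $I(Y;\mathsf E|X)$ are at most $\log|A'|$ per use, which gives continuity. On the edge $s=1$, the objective is at most $I(XY;B)$, with equality when $Y$ is trivial. Hence $F^{\rm p}=\chi$ there, and the first assertion follows.

For the converse, replace $G$ by the following function of a channel and an input ensemble $\{p(y),\rho_y\}$:
$$G^{\rm p}=s\big(\log|B|-S(B)\big)+I(Y;B)-(1-t)I(Y;\mathsf E).$$
Define $f^{\rm p}$, $g^{\rm p}$ and strong additivity as before, taking suprema over ensembles. The analogues of (8) and (10) hold. With $\kappa=\log|B|-S_{\min}$, we have
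$$s\kappa\le f^{\rm p}\le\kappa.\tag{16}$$
Thus $f^{\rm p}$ and its regularization are constant on $s=1$. They are Lipschitz as before. We verify the four ingredients of Section V-C.

*1) Switches and extensions.* Suppose a channel measures a label $M$ and then applies a branch that depends on $M$. From $\mathsf E$ one can recover $M$ and the environment of that branch. By data processing, $G^{\rm p}$ exceeds the average of its branch values, evaluated on the conditional ensembles, by at most
$$I(Y;B)-I(Y;B|M)-sI(M;B)-(1-t)I(Y;M).$$
The chain rule gives
$$I(Y;B)-I(Y;B|M)\le\min\{I(M;B),I(Y;M)\}\le sI(M;B)+(1-s)I(Y;M).$$
Since $t\le s$, the excess is nonpositive. This replaces convexity in the proof of Lemma 14. Lemmas 14 and 12 therefore hold for $f^{\rm p}$.

*2) Additive channels.* Fixed-output channels again give $cs$. The channel $\mathcal W_p$ is strongly additive with
$$f^{\rm p}(\mathcal W_p)=s\big(2-h(p)\big)+\varphi_p,\qquad\varphi_p=\big(1-s-(1-t)p\big)_+.$$
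Related arguments for Hadamard channels appear in [16], [20]. To prove the formula, write
$$G^{\rm p}=s\log|B|+(1-s)S(B)-(1-t)S(\mathsf E)-tS(B|Y)-(1-t)\big[S(B|Y)-S(\mathsf E|Y)\big],$$
and define $Z$ as in Appendix B.

For $\mathcal I\otimes\Theta$, we have $S(B_0B_1)\le H(Z)+S(B_1|Z)$ and $S(\mathsf E_1)\ge S(\mathsf E_1|Z)$. For each fixed $y$, let $A$ purify $\rho_y$. Then concavity and strong subadditivity give
$$S(B_0B_1)=S(A\mathsf E_1)\ge S(A\mathsf E_1|Z)=S(B_1|Z),$$
$$S(B_0B_1)-S(\mathsf E_1)=S(A|\mathsf E_1)\ge S(A|\mathsf E_1Z)=S(B_1|Z)-S(\mathsf E_1|Z).$$
Hence $G^{\rm p}\le s+(1-s)H(Z)+f^{\rm p}(\Theta)$.

For $\Delta\otimes\Theta$, both the receiver and the environment hold $Z$. Expanding the entropies gives $G^{\rm p}\le s+(t-s)H(Z)+f^{\rm p}(\Theta)$. Averaging the two bounds by (8) proves the upper bound. The matching lower bound comes from product ensembles in which the qubit is either $|0\rangle$ or a uniformly random basis state recorded in $Y$.

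*3) Density.* The differences form a group closed under maxima and minima, containing all $cs$ and all $\varphi_p$. We check Stone's condition for targets that are constant on $s=1$. Two points of that edge are matched by some $cs$.

For other pairs of distinct points, put $v=(1-s)/(1-t)$ if $s<1$, and $v=0$ if $s=1$. Then $v\in[0,1]$ and $\varphi_p=(1-t)(v-p)_+$.

If $v<v'$, the functions with $p\in[v,v']$ generate all pairs $(0,c)$. Any value at the first point is obtained from $cs$ if $s=1$, and from the $\varphi_p$ otherwise.

If $v=v'>0$, then $t\ne t'$, and we obtain all multiples of $(1-t,1-t')$ and of $(s,s')$. These vectors are independent because $s/(1-t)=1/(1-t)-v$.

Thus every continuous function that is constant on $s=1$ can be approximated.

*4) A large gap everywhere.* By (16), the channel of Theorem 6 has $g^{\rm p}_\Phi\ge sb/2-1$, which is arbitrarily large on $s\ge1/4$.

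By (15) and (16), $f^{\rm p}(\mathcal R)\le\log3$. For $\mathcal E$,
$$G^{\rm p}=\tfrac12\big[s(\ell-S(A'))+tI(Y;A')\big]\le s\ell/2.$$
Decompose the two-use input of Appendix C, with $A$ traced out, into pure states. Then $I(Y;B)-I(Y;\mathsf E)=S(B)-S(\mathsf E)=\ell/2$, so $f^{\rm p}(\mathcal R\otimes\mathcal E)\ge\ell/2$. Hence $g^{\rm p}_{\mathcal M_\ell}\ge\ell/8-\log3$ on $s\le1/4$.

Combine $\Phi$ and $\mathcal M_\ell$ as in the last step of Lemma 17 to obtain $g^{\rm p}_{\mathcal M}\ge\max\gamma$ on all of $\mathbb T$. Then choose $D$ as in (C2). Both functions approximated in these steps are continuous and constant on $s=1$, so step 3 applies. The private version of (9) finishes the proof. ∎
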